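\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Threshold-indexability of restless bandits on real intervals:\\
a short proof of the verification and characterization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index policy for restless bandits is defined only for indexable
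projects. For projects whose state ranges over a real interval, Ni\~no-Mora
(2026) characterized threshold-indexability by monotonicity and continuity of
the marginal productivity index, given positive marginal resource metrics and
an integration-by-parts identity. This paper gives a shorter proof of that
theorem, including exceptional states, unbounded state spaces, and the
description of all optimal threshold maps. The proof rests on one order
property. If a threshold separates the states with index below a given price
from those with index above it, then the index at the threshold lies between
that price and the index of any state. A single sign comparison then covers
interior, boundary, and infinite thresholds. As a by-product, we show that
threshold-indexability passes to a vanishing-discount limit with positive
marginal resource and strictly increasing index under pointwise convergence
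alone.
\end{abstract}

\section{Introduction}

\subsection{Restless bandits and threshold-indexability}

In the restless bandit problem of Whittle \cite{whittle}, several projects
compete for a limited resource, and each keeps evolving whether it is active or
passive; \cite{nm23} surveys the subject. Charging a price $\lambda$ for the
resource leads to a separate control problem for each project. A project is
\emph{indexable} when every state has a critical price, its \emph{Whittle
index}, at which the optimal action switches from active to passive. When the
state is a real number, one usually also wants each price problem to be solved
by activating above a threshold. The two properties together are called
\emph{threshold-indexability}.

\subsection{The PCL route and earlier proofs}

Ni\~no-Mora's method of partial conservation laws (PCLs) obtains both
properties from the marginal reward and resource metrics of threshold policies.
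Their ratio, the marginal productivity (MP) index, is the candidate Whittle
index. The method covers finite state spaces \cite{nm01,nm02}, countable ones
\cite{nm06}, and real intervals under discounting \cite{nm20}. Its real-state
version has been applied to Kalman filtering by Dance and Silander \cite{ds19}
and to treatment adherence in \cite{np26}.

Our subject is the main theorem of \cite{nm26}, Theorem~3.6 there, which holds
for a general performance criterion. Its proof starts from a four-case
definition of the generalized inverse of the index and goes through the cases
three times. The first pass gives order properties of the inverse (Lemma~3.3).
The second finds the sign of the marginal net value, in five cases (Lemma~3.5,
based on Lemma~3.4). The third excludes other optimal thresholds. The converse
part then rules out decreases, left jumps, and right jumps of the index in turn.
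The discounted argument in \cite{ds19} likewise treats prices inside, below, and
above the range of the index separately.

\subsection{An order-based route}

We start instead from the property that an optimal threshold must have. Call
$z$ a \emph{$\lambda$-cut} of the index $m$ if $m\le\lambda$ at states $x\le z$
and $m\ge\lambda$ at states $x\ge z$. For every cut, wherever it is located,
\[
 m(z)\ \text{lies between}\ \lambda\ \text{and}\ m(x),
 \qquad\text{for all states }x.
\]
This observation is what we add to the earlier proofs, and it is used twice. It
shows that the two terms of the marginal net value cannot cancel, so one
computation replaces the five cases. It also identifies the cuts with the values
of the generalized inverses. In the converse direction, the existence of cuts
gives monotonicity and continuity together.

The framework, the hypotheses, and the theorem are Ni\~no-Mora's.
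Remark~\ref{re:credit} lists the steps of his argument that we retain. No result
from the papers above is assumed in our proof of the theorem.

\subsection{Paper organization}

Section~\ref{s:frame} recalls the framework. Section~\ref{s:main} states the PCL
conditions and proves the theorem; the whole argument consists of the proofs of
Lemma~\ref{lem:cuts} and Theorem~\ref{thm:main}. Section~\ref{s:transfer}, on
which the theorem does not depend, draws a consequence for the long-run average
criterion. Section~\ref{s:concl} concludes.

\section{Performance-metric framework}
\label{s:frame}

The definitions in this section are those of \cite[\S2]{nm26}. The function
$\sgn$ takes the values $-1,0,1$, and two numbers have the \emph{same sign} if
$\sgn$ agrees on them.

\subsection{Project, marginal metrics, and $\lambda$-price problems}

The state space is $\X=\{x\in\R:\ell\le x\le u\}$, with
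$-\infty<\ell<u\le\infty$. In each state the project can be active or passive.
An initial state $x$ and an admissible policy $\pi$ determine four real numbers:
a reward $F(x,\pi)$, a resource usage $G(x,\pi)$, a \emph{marginal reward}
$f(x,\pi)$, and a \emph{marginal resource} $g(x,\pi)$. The last two are the
differences between the active and passive Q-values at $x$ when $\pi$ is the
continuation policy.

At price $\lambda\in\R$, a policy is \emph{$P_\lambda$-optimal} if it maximizes
$F(x,\cdot)-\lambda G(x,\cdot)$ for all $x$. The \emph{marginal net value} is
$v_\lambda(x,\pi)\triangleq f(x,\pi)-\lambda g(x,\pi)$. The dynamics and the
performance criterion enter only through the following standing assumption
\cite[Assumption~2.1]{nm26}, where SD means admissible, stationary, and
deterministic.

\begin{assumption}[Optimal policies and optimal actions]
\label{ass:opt}
For every $\lambda\in\R$:
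\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Some SD policy is $P_\lambda$-optimal.
\item There is an optimal Q-value difference $v_\lambda^*\colon\X\to\R$ such
that activity is optimal at $x$ iff $v_\lambda^*(x)\ge0$, and passivity is
optimal at $x$ iff $v_\lambda^*(x)\le0$. An SD policy that takes only optimal
actions is $P_\lambda$-optimal.
\item An SD policy $\pi$ is $P_\lambda$-optimal iff $v_\lambda(\cdot,\pi)$ is
nonnegative on its active states and nonpositive on its passive states. For such
a policy, $v_\lambda(\cdot,\pi)$ can serve as $v_\lambda^*$ in \textup{(ii)}.
\end{enumerate}
\end{assumption}

\subsection{Threshold policies and threshold-indexability}

The \emph{$z$-policy} is active exactly at the states $x>z$. It is assumed
admissible for every real $z$. The set of \emph{thresholds} is
$\Z\triangleq\R\cup\{\infty\}$ if $u=\infty$ and the all-passive policy is
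admissible, and $\Z\triangleq\R$ otherwise. A threshold is \emph{below $\X$} if
it is less than every state, and \emph{above $\X$} if it is greater than every
state. Thresholds below $\X$ always exist. Thresholds above $\X$ exist unless
$u=\infty$ and $\infty\notin\Z$.

Let $f_x(z)$, $g_x(z)$, and $v_{\lambda,x}(z)=f_x(z)-\lambda g_x(z)$ denote the
marginal metrics of the $z$-policy at state $x$. The optimal actions determine
the sign of $v_\lambda^*$, so Assumption~\ref{ass:opt}(iii) gives
\begin{equation}
\label{eq:optsign}
 \text{the $z$-policy is $P_\lambda$-optimal}
 \quad\Longrightarrow\quad
 \sgn v_\lambda^*(x)=\sgn v_{\lambda,x}(z),\quad x\in\X .
\end{equation}

\begin{definition}[Threshold-indexability]
The project is \emph{indexable}, with \emph{Whittle index}
$\lambda^*\colon\X\to\R$, if
\[
 \sgn v_\lambda^*(x)=\sgn\bigl(\lambda^*(x)-\lambda\bigr),
 \qquad x\in\X,\ \lambda\in\R .
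\]
An \emph{optimal threshold map} is a map $z^*\colon\R\to\Z$ such that, for every
$\lambda$, we have $v_\lambda^*(x)\le0$ at all states $x\le z^*(\lambda)$ and
$v_\lambda^*(x)\ge0$ at all states $x\ge z^*(\lambda)$. The project is
\emph{threshold-indexable} if it is indexable and has an optimal threshold map.
\end{definition}

\section{PCL-indexability conditions and the verification theorem}
\label{s:main}

\subsection{PCL-indexability conditions}

Call a function $m\colon\X\to\R$ \emph{proper} if it is nondecreasing and
continuous and, when no threshold lies above $\X$, also unbounded above. We
extend a proper $m$ to a nondecreasing function on $\Z$ by putting
$m(z)\triangleq m(\ell)$ below $\X$ and $m(z)\triangleq\sup_\X m$ above $\X$.
Only $m(\infty)$ can be infinite.

The extension generates a nonnegative Lebesgue--Stieltjes measure $\mathrm dm$
on $\R$ without atoms. We write $\int_z^x$ for the integral over the open
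interval between $z$ and $x$, taken with a minus sign if $z>x$. Thus
$\int_z^x1\dd m=m(x)-m(z)$.

In this notation, the conditions of \cite[Definition~4]{nm26} that occur in the
theorem read as follows. They refer to a Borel set $\X_{\rm exc}\subseteq\X$ of
\emph{exceptional states}, which may be empty.

\begin{description}
\item[\textup{(PCLI1)}] For $x\in\X$ and $z\in\Z$, we have $g_x(z)>0$ unless
$z=x\in\X_{\rm exc}$, in which case $f_x(x)=g_x(x)=0$.
\item[\textup{(PCLI2)}] The function $m$ is proper, and $m(x)=f_x(x)/g_x(x)$ for
$x\in\X\setminus\X_{\rm exc}$.
\item[\textup{(PCLI3b)}] For $x\in\X$ and $z\in\Z$ with $m(z)<\infty$,
\begin{equation}
\label{eq:ibp}
 f_x(z)-m(z)g_x(z)=\int_z^x g_x\dd m .
\end{equation}
\end{description}

\begin{definition}[Generalized inverse]
A \emph{generalized inverse} of a proper function $m$ is a map
$\zeta\colon\R\to\Z$ with $\zeta(\lambda)\in\Z_\lambda$ for all $\lambda$, where
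\[
 \Z_\lambda\triangleq
 \begin{cases}
 \{z\in\Z: m(z)=\lambda\}, & \text{if }\lambda\in m(\X),\\
 \{z\in\Z: z\text{ is below }\X\}, & \text{if }m>\lambda\text{ on }\X,\\
 \{z\in\Z: z\text{ is above }\X\}, & \text{if }m<\lambda\text{ on }\X.
 \end{cases}
\]
\end{definition}

These are the sets of \cite[Eq.~(18)]{nm26}. There the last line is written
separately for $u<\infty$ and $u=\infty$, and a value
$\lambda=m(\infty)\notin m(\X)$ also falls under the first line, with the same
result $\{\infty\}$.

\subsection{Cuts and the betweenness property}

\begin{definition}[Cut]
A threshold $z\in\Z$ is a \emph{$\lambda$-cut} of a function $m\colon\X\to\R$ if
$m(x)\le\lambda$ at all states $x\le z$ and $m(x)\ge\lambda$ at all states
$x\ge z$.
\end{definition}

A $\lambda$-cut that is itself a state satisfies $m(z)=\lambda$. If the project
is indexable, then by the definitions
\begin{equation}
\label{eq:cutopt}
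 z^*\text{ is an optimal threshold map}
 \iff
 z^*(\lambda)\text{ is a $\lambda$-cut of }\lambda^*\text{ for every }\lambda .
\end{equation}

\begin{lemma}[Cuts and betweenness]
\label{lem:cuts}
A function $m\colon\X\to\R$ has a $\lambda$-cut for every $\lambda\in\R$ iff it
is proper. In that case the set of $\lambda$-cuts is $\Z_\lambda$, and every
$\lambda$-cut $z$ satisfies, at every state $x$,
\begin{equation}
\label{eq:between}
 m(x)\le m(z)\le\lambda
 \qquad\text{or}\qquad
 m(x)\ge m(z)\ge\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that cuts exist for all $\lambda$. Whenever $m(x)<\lambda<m(y)$, a
$\lambda$-cut $z$ satisfies $x<z<y$, so it is a state and $m(z)=\lambda$. Thus
$m$ is nondecreasing and skips no value, which makes it continuous. If $m$ is
bounded above, a cut for $\lambda>\sup_\X m$ lies above $\X$. Hence $m$ is
proper.

Now let $m$ be proper, and consider any $\lambda$-cut $z$ and state $x$. If
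$x\le z$, then $m(z)$ is the supremum of $m$ over the states $y\le z$. If
$x\ge z$, it is the infimum over the states $y\ge z$. This gives
\eqref{eq:between}.

If $\lambda=m(x)$ for some state $x$, then \eqref{eq:between} forces
$m(z)=\lambda$ at every cut. Conversely, every threshold with $m(z)=\lambda$,
such as $x$ itself, is a cut by monotonicity. For any other $\lambda$,
continuity gives $m>\lambda$ on $\X$ or $m<\lambda$ on $\X$. Being a cut then
means lying below $\X$ or above $\X$, respectively. Such thresholds exist, in
the latter case because $m$ is proper and bounded above. So the cuts always form
the set $\Z_\lambda$, and this set is nonempty.
\end{proof}

\subsection{Verification and characterization theorem}

\begin{theorem}[Ni\~no-Mora {\cite[Theorem~3.6]{nm26}}]
\label{thm:main}
Let Assumption~\ref{ass:opt} and \textup{(PCLI1)} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
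\item \textup{Verification.} If $m$ satisfies \textup{(PCLI2)} and
\textup{(PCLI3b)}, the project is threshold-indexable and its Whittle index
equals $m$ on all of $\X$. A map is an optimal threshold map iff it is a
generalized inverse of $m$.
\item \textup{Necessity.} The Whittle index $\lambda^*$ of a threshold-indexable
project satisfies \textup{(PCLI2)}. In particular, it is continuous on all of
$\X$ and equals $f_x(x)/g_x(x)$ at every nonexceptional state $x$.
\item \textup{Characterization.} Let a candidate index $m$ satisfy
\textup{(PCLI3b)}. Then \textup{(PCLI2)} for $m$ is equivalent to
threshold-indexability with Whittle index $m$, and under either condition the
optimal threshold maps are as in \textup{(a)}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\lambda$. By Lemma~\ref{lem:cuts}, $m$ has a $\lambda$-cut $z$, and
$m(z)$ is finite by \eqref{eq:between}. For any state $x$, compare the
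identities
\begin{equation}
\label{eq:compare}
\begin{alignedat}{2}
 v_{\lambda,x}(z)&=\int_z^x g_x\dd m&&+g_x(z)\bigl(m(z)-\lambda\bigr),\\
 m(x)-\lambda&=\int_z^x 1\dd m&&+\bigl(m(z)-\lambda\bigr),
\end{alignedat}
\end{equation}
the first of which is \eqref{eq:ibp} rearranged. The two integrals have the same
sign, because $g_x>0$ strictly between $z$ and $x$. So do the two last terms,
because either $z\ne x$ and $g_x(z)>0$, or $z=x$ and $m(z)=\lambda$. By
\eqref{eq:between}, the summands $m(x)-m(z)$ and $m(z)-\lambda$ of the second
line are both nonpositive or both nonnegative. Therefore
\[
 \sgn v_{\lambda,x}(z)=\sgn\bigl(m(x)-\lambda\bigr),\qquad x\in\X .
\]
Since $z$ is a cut, this sign is nonpositive for $x\le z$ and nonnegative for
$x>z$. The $z$-policy is thus $P_\lambda$-optimal by
Assumption~\ref{ass:opt}(iii), and \eqref{eq:optsign} gives
$\sgn v_\lambda^*(x)=\sgn(m(x)-\lambda)$. As $\lambda$ was arbitrary, $m$ is the
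Whittle index. By \eqref{eq:cutopt} and Lemma~\ref{lem:cuts}, optimal threshold
maps exist and are exactly the generalized inverses of $m$.

(b) By \eqref{eq:cutopt} and Lemma~\ref{lem:cuts}, $\lambda^*$ is proper. Fix a
state $x$ and put $\lambda=\lambda^*(x)$. Then $x$ is a $\lambda$-cut of
$\lambda^*$, so the $x$-policy takes only optimal actions and is
$P_\lambda$-optimal by Assumption~\ref{ass:opt}(ii). Since $v_\lambda^*(x)=0$,
\eqref{eq:optsign} gives $f_x(x)=\lambda^*(x)g_x(x)$. For $x\notin\X_{\rm exc}$,
divide by $g_x(x)>0$.

(c) One implication is (a) and the other is (b).
\end{proof}

\begin{remark}[Hypotheses used]
The statement in \cite{nm26} also imposes its Assumption~3.2, which requires
$f_x$ and $g_x$ to be c\`adl\`ag with prescribed one-sided limits. We omitted
it, since the proof needs only that the integral in \eqref{eq:ibp} be defined.
Assumption~\ref{ass:opt}(i) was not used, and parts (ii) and (iii) were applied
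only to threshold policies.
\end{remark}

\begin{remark}[Relation to the earlier proof]
\label{re:credit}
For Whittle indices, the equivalence in Lemma~\ref{lem:cuts} and the description
of the optimal thresholds are known from \cite[Lemma~2]{nm20} and
\cite[Lemma~3.7]{nm26}; they are reproved above. Reading off the sign of the
integral in \eqref{eq:ibp} is the idea of \cite[Lemma~3.4]{nm26}, and the
splitting in the first line of \eqref{eq:compare} appears in the boundary cases
of \cite[Lemma~3.5]{nm26}. The appeals to Assumption~\ref{ass:opt}, including
the derivation of the ratio formula in (b), also follow \cite{nm26}.

The saving comes from \eqref{eq:between}. The comparison \eqref{eq:compare}
never asks whether $\lambda$ is a value of $m$, whether $z$ is a state, or
whether $u$ or $z$ is finite. The cases defining $\Z_\lambda$ are met once, in
the last paragraph of the proof of Lemma~\ref{lem:cuts}, where no marginal
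metric is involved.
\end{remark}

\section{Sign criterion and vanishing-discount transfer}
\label{s:transfer}

\subsection{An exact sign criterion}

As noted in \cite[Remark~6]{nm26}, the role of (PCLI3b) is to fix the sign of
$D_x(z)\triangleq f_x(z)-m(z)g_x(z)$. The proof above shows that this sign
condition is also necessary.

\begin{corollary}[Characterization without integrals]
\label{cor:sign}
Under Assumption~\ref{ass:opt} and \textup{(PCLI1)}, the project is
threshold-indexable with Whittle index $m$ iff $m$ is proper and
\begin{equation}
\label{eq:sign}
 \sgn D_x(z)=\sgn\bigl(m(x)-m(z)\bigr),
 \qquad x\in\X,\ z\in\Z,\ m(z)<\infty .
\end{equation}
\end{corollary}

\begin{proof}
For sufficiency, repeat the proof of Theorem~\ref{thm:main}(a) with $D_x(z)$ in
place of the first integral in \eqref{eq:compare}. That proof uses (PCLI2) only
through properness. For necessity, $m$ is proper by Theorem~\ref{thm:main}(b).
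Each $z$ in \eqref{eq:sign} is an $m(z)$-cut, so the $z$-policy is optimal at
price $m(z)$, and \eqref{eq:optsign} gives \eqref{eq:sign}.
\end{proof}

\subsection{Transfer under pointwise convergence}

In the intended use of the next result, $f_x,g_x,m$ belong to the long-run
average criterion, while $f_x^n,g_x^n,m_n$ belong to discount factors
$\beta_n\uparrow1$. The proof adapts the classical uniform boundedness argument
of Osgood and Baire. It uses Baire's theorem in the form that a nonempty open
interval is not a countable union of nowhere dense sets \cite[Ch.~1]{oxtoby}.

\begin{proposition}[Transfer for a strictly increasing index]
\label{pro:transfer}
Let Assumption~\ref{ass:opt} and \textup{(PCLI1)} hold, and let $m$ be proper
and strictly increasing on $\X$. If $\infty\in\Z$, assume that
$f_x(z)\to f_x(\infty)$ and $g_x(z)\to g_x(\infty)$ as $z\to\infty$. Suppose
that functions $f_x^n,g_x^n,m_n\colon\R\to\R$, for $x\in\X$ and $n\ge1$, satisfy
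the following.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Each $m_n$ is continuous, nondecreasing, and constant on each component of
$\R\setminus\X$. Each $g_x^n$ is nonnegative and right-continuous.
\item The triple $(f_x^n,g_x^n,m_n)$ satisfies \eqref{eq:ibp} for all $z\in\R$.
\item $f_x^n\to f_x$, $g_x^n\to g_x$, and $m_n\to m$ pointwise on $\R$.
\end{enumerate}
Then the project is threshold-indexable with Whittle index $m$.
\end{proposition}

\begin{proof}
We check \eqref{eq:sign}. For finite $z$, (ii) and (iii) give
\begin{equation}
\label{eq:limit}
 D_x(z)=\lim_{n\to\infty}\int_z^x g_x^n\dd m_n .
\end{equation}
Let $I$ be the set of points of $(\ell,u)$ strictly between $z$ and $x$. The
measures $\mathrm dm_n$ and $\mathrm dm$ vanish outside $(\ell,u)$, so both
sides of \eqref{eq:sign} are zero if $I$ is empty.

Otherwise $I$ is a nonempty open interval on which $g_x>0$. It is therefore the
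union of the sets
\[
 E_k\triangleq\{y\in I: g_x^n(y)\ge1/k\text{ for all }n\ge k\},\qquad k\ge1 .
\]
By Baire's theorem, some $E_k$ is dense in an interval $(a,b)\subseteq I$ with
$a<b$. Right-continuity gives $g_x^n\ge1/k$ on all of $(a,b)$ for $n\ge k$.
Hence
\[
 \liminf_{n\to\infty}\int_I g_x^n\dd m_n\ge\frac{m(b)-m(a)}{k}>0 .
\]
By \eqref{eq:limit}, $D_x(z)$ has the sign of $x-z$, and so does $m(x)-m(z)$.

Finally, suppose that $\infty\in\Z$ and $m(\infty)<\infty$. By
\eqref{eq:limit}, $D_x$ is nonincreasing on $\R$. Thus
$D_x(\infty)=\lim_{z\to\infty}D_x(z)\le D_x(x+1)<0$, in agreement with
$m(x)<m(\infty)$. Corollary~\ref{cor:sign} now applies.
\end{proof}

\begin{remark}[Comparison with the transfer theorem]
The transfer theorem \cite[Theorem~4.5]{nm26} assumes three limit passages for
Lebesgue--Stieltjes integrals, listed in its Assumption~4.4(v). Conditions
(i)--(iii) above are obtained in \cite[\S4.2]{nm26} without them. So these
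passages are not needed for threshold-indexability when the limiting index is
strictly increasing, as it is for web crawling \cite[\S5.1]{nm26}.
Proposition~\ref{pro:transfer} does not cover indices with flat portions, and it
does not assert the limiting PCL identities, which that theorem also provides.
\end{remark}

\section{Conclusions}
\label{s:concl}

The verification and characterization theorem follows from one lemma about
functions on an interval and one comparison of signs. Existence of cuts is
equivalent to the monotonicity, continuity, and growth conditions in (PCLI2).
The betweenness property of cuts then lets all prices and thresholds be treated
together. The same argument yields an exact sign criterion, which for strictly
increasing indices can be checked in a vanishing-discount limit without
identifying the limits of the discounted integrals.

\end{document}
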